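\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{\bf Purely Private Principal Component Analysis for Elliptical Data in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

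\begin{abstract}
Kim and Jung (2025) showed that the leading $m$-dimensional principal subspace of an elliptical distribution on $\Rb^d$ can be estimated under $(\eps,\delta)$-differential privacy without moment assumptions. Their guarantee requires $\delta>0$ and, when the effective rank is of order $d$, about $d^{3/2}/\eps$ observations. We give an estimator with $\delta=0$ that runs in polynomial time on every dataset and uses no model parameters. For a bounded eigen-gap ratio it needs about $dm/\eps$ observations, which is optimal under pure privacy up to logarithmic factors. In spiked models of large effective rank it attains the minimax rate for the largest principal angle, again up to logarithmic factors, with the optimal dependence on $m$ and $\eps$. Earlier efficient methods with this rate use $\delta>0$ and light tails. For a general dispersion matrix the bound has one more term, governed by the spread of the trailing eigenvalues. The main tool is a rejection sampler for the exponential mechanism whose envelope is chosen by convex optimization, so that its success probability is itself stable under the change of one record.
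\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is routinely applied to genetic, medical and financial measurements. Such data are confidential, and their tails are often far heavier than Gaussian tails. A useful estimator of the principal subspace has to cope with both features in high dimension.

Confidentiality is usually formalized by differential privacy (DP). Its original, \emph{pure} form \citep{dmns} bounds by $e^\eps$ the effect of one record on the probability of every event. The approximate form allows an additional error $\delta$. Pure privacy is the stronger promise, but it excludes Gaussian noise, on which the most accurate efficient algorithms for private PCA are built.

\citet{kj} handle heavy tails by adding Gaussian noise to a generalized Kendall's tau matrix. Let the data be elliptical with dispersion matrix $\Sigma$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$. Put $\kappa=\lambda_1/(\lambda_m-\lambda_{m+1})$ and $\er(\Sigma)=\tr(\Sigma)/\lambda_1$. Their main result, Theorem 3.2, in the explicit form of their Proposition 3.5, gives an $(\eps,\delta)$-DP estimator of the leading $m$-dimensional subspace with $\sin\Theta$ error
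\begin{equation}\label{eq:kj}
\kappa\left(\sqrt{\frac{\er(\Sigma)}{n}}+\frac{\er(\Sigma)\sqrt d}{n\eps}\right).
\end{equation}
Logarithmic factors are suppressed throughout this introduction.

In this paper we set $\delta=0$ and construct a polynomial-time estimator whose error, for $n\eps\gtrsim\kappa^3dm$ and at least polylogarithmic effective rank, is at most
\begin{equation}\label{eq:ours}
\kappa\left(\sqrt{\frac{\er(\Sigma)}{n}}+\frac{\sqrt{m\er(\Sigma)d}}{n\eps}
+\sqrt{\frac{\lambda_{m+1}-\lambda_d}{\lambda_1}\cdot\frac{d}{n\eps}}\right).
\end{equation}
Theorem \ref{thm:main} gives the full statement, which covers every elliptical distribution. In a spiked model the last term vanishes. The cost of privacy in \eqref{eq:kj} is then divided by $\sqrt{\er(\Sigma)/m}$, although the privacy guarantee is stronger, and the result is minimax optimal (Section \ref{sec:examples}). For bounded $\kappa$ and $m$ and any spectrum with $\er(\Sigma)\asymp d$, the required sample size drops from $d^{3/2}/\eps$ to $d/\eps$. No purely private estimator is consistent when $n\eps\le dm/10$.

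Our starting point is the exponential mechanism with quadratic scores. A typical record has a much smaller score than the worst possible record, so we cap the scores at their typical size. Capping lowers the noise but destroys the quadratic form that makes sampling easy. On typical data one can still sample by rejection from the uncapped law. On other data this may take exponential time, and stopping early would reveal something about the data. We resolve this by optimizing the envelope over weights attached to the records. The optimization is convex, and the resulting acceptance probability is stable on all datasets, so the sampler can be stopped after polynomially many trials. We use it first on the sphere, to obtain a rough subspace, and then to take noisy Newton steps.

The closest results on rates are those of \citet{cxz} and \citet{ds}. The former identify the minimax rate in the sub-Gaussian spiked model, with a privacy guarantee that holds with high probability over the data. The latter, building on \citet{lkjo}, attain its Frobenius-norm version for Gaussian data under worst-case $(\eps,\delta)$-DP. Both need $\delta>0$. Under pure privacy, the exponential mechanism \citep{css,kt,amin} and matrix perturbation \citep{dnm} are calibrated to the worst record, which costs about $d^2/\eps$ observations when $\er(\Sigma)\asymp d$. So does estimating the whole covariance matrix by the sum-of-squares method of \citet{hkmn}. \citet{auz} reach a sample size linear in $d$ for the first component of Gaussian data, but not in polynomial time. A recent preprint \citep{pure} contains an efficient purely private subspace estimator based on random sketches, with a guarantee on a residual quadratic form. We know of no earlier polynomial-time estimator that attains the minimax rate of the spiked model with $\delta=0$, even for Gaussian data.

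The bound \eqref{eq:ours} is not smaller than \eqref{eq:kj} in every regime. With $\delta>0$ and small effective rank, \eqref{eq:kj} is informative below $n\eps=dm/10$, where pure privacy is impossible. The last term of \eqref{eq:ours} can dominate when the trailing eigenvalues are unequal and either decay quickly or $\eps$ is small, and we do not prove that this term is necessary. Our logarithmic factors are large, and the contribution is theoretical.

Sections \ref{sec:dp} and \ref{sec:notation} collect preliminaries. Section \ref{sec:methods} describes the sampler and the estimator. Section \ref{sec:theory} states the upper and lower bounds, treats corrupted data, and works out two examples. The proofs are in Appendix \ref{app}.

\subsection{Preliminaries on differential privacy}\label{sec:dp}

Two datasets of size $n$ are neighbors if one is obtained from the other by replacing one record. A mechanism $\Mc$ is $(\eps,\delta)$-DP if $\Pb(\Mc(S)\in E)\le e^\eps\Pb(\Mc(S')\in E)+\delta$ for all neighbors $S,S'$ and all events $E$. It is $\eps$-DP if this holds with $\delta=0$.

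We use the following standard facts \citep{dr}. Laplace noise of scale $\Delta/\eps$ makes a real statistic of sensitivity $\Delta$ $\eps$-DP. Post-processing costs nothing. Privacy parameters add under adaptive composition, and their maximum suffices when the mechanisms read disjoint parts of the data. Replacing $k$ records changes the output probabilities of an $\eps$-DP mechanism by a factor of at most $e^{k\eps}$.

\subsection{Notation}\label{sec:notation}

Throughout, $1\le m\le d/2$, $\eps\in(0,1]$, and $\beta\in(0,1/2]$ is a failure probability. We set
\[
L=\lceil C_0\log(nd/\beta)\rceil
\]
for a sufficiently large absolute constant $C_0$. The symbols $\lesssim$ and $\asymp$ hide absolute constants that do not depend on $C_0$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $|X|_q=(\Eb|X|^q)^{1/q}$. Linear maps on matrices are measured in the operator norm induced by $\|\cdot\|_F$. For $d\times m$ matrices $V,U$ with orthonormal columns, $\Theta(V,U)$ is the largest principal angle between $\col(V)$ and $\col(U)$. Running times refer to real arithmetic with exact uniform and Gaussian draws.

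\section{Proposed methods}\label{sec:methods}

\subsection{A private rejection sampler}

Let $\pi$ be a probability measure and let $\tau\in(0,1/4]$. Suppose that the $i$th of $N$ records determines a score function $\ell_i\ge0$. We wish to sample from the density, relative to $\pi$, proportional to
\[
f=\exp\Big(\tau\sum_{i=1}^N\min\{\ell_i,1\}\Big).
\]
This is an exponential mechanism \citep{mt}. For $w\in[0,1]^N$ we have $\min\{\ell_i,1\}\le w_i\ell_i+1-w_i$, and hence
\begin{equation}\label{eq:env}
f\le e^{\tau\sum_i(1-w_i)}F_w,\qquad F_w=\exp\Big(\tau\sum_iw_i\ell_i\Big).
\end{equation}
In each of the following two cases there is an envelope $E\ge F_w$ with explicit mass $M=\int E\,d\pi$.

\emph{Gaussian case.} Here $\pi$ is a nondegenerate Gaussian law and the $\ell_i$ are nonnegative quadratic polynomials. Take $E=F_w$. When $M$ is finite, $E\,d\pi/M$ is Gaussian.

\emph{Spherical case.} Here $\pi$ is uniform on the unit sphere of a subspace of dimension $k\le d$, and the $\ell_i$ are nonnegative quadratic forms, so that $F_w(v)=\exp(v^\top H_wv)$. We use the envelope of \citet{kgm}. For $\rho>\lambda_{\max}(H_w)$, put $\Omega=\rho I-H_w$ and
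\begin{equation}\label{eq:acg}
E(v)=e^\rho\Big(\frac{k}{2e\,v^\top\Omega v}\Big)^{k/2},\qquad
M=e^\rho\Big(\frac k{2e}\Big)^{k/2}\det(\Omega)^{-1/2}.
\end{equation}
Then $E\ge F_w$ because $t^{k/2}e^{-t}\le(k/2e)^{k/2}$, and $E\,d\pi/M$ is the law of the direction of a $N(0,\Omega^{-1})$ vector.

The \emph{capped sampler} proceeds as follows.
\begin{enumerate}
\item By a deterministic algorithm, minimize the convex function $\tau\sum_i(1-w_i)+\log M$ to within $\tau$. The variables are $w\in[0,1]^N$ and, in the spherical case, $\rho$.
\item With probability $e^{-L}$, return the failure symbol $\bot$.
\item Otherwise make up to $J=\lceil8L\sqrt d\rceil$ trials. Each trial draws $\theta$ from $E\,d\pi/M$ and returns it with probability $f(\theta)/(e^{\tau\sum_i(1-w_i)}E(\theta))$. If all trials fail, return $\bot$.
\end{enumerate}

\begin{prop}\label{prop:sampler}
The capped sampler is $24L\tau$-DP. Suppose that $\exp(\tau\sum_i\ell_i)\,d\pi$ is a finite measure, and let $q$ be its normalization. Then the total variation distance between the output law and $q$ is at most $2q(\max_i\ell_i>1)+2e^{-L}$.
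\end{prop}

Thus the uncapped law $q$, which need not be private at any useful level, can be imitated privately whenever its draws rarely reach the cap.

\subsection{Proposed purely private PCA}

We also need to release some second-moment matrices. The next mechanism plays the role of the $K$-norm mechanism for the nuclear norm \citep{ht,dnm}; we use this form because it is easy to sample.

\begin{lem}\label{lem:release}
Let $A=N^{-1}\sum_iz_iz_i^\top$, where $z_i\in\Rb^k$ depends only on record $i$ and $\|z_i\|\le1$. Let $G_1,G_2$ be independent standard Gaussian $k\times2k$ matrices. The symmetric part of $A+4(N\eps)^{-1}G_1G_2^\top$, called the \emph{matrix release} of $A$, is $(\eps/2)$-DP. With probability at least $1-2e^{-L}$, its operator-norm distance from $A$ is $\lesssim(k+L)/(N\eps)$.
\end{lem}

Pair the observations and normalize the differences: $u_i=(X_{2i}-X_{2i-1})/\|X_{2i}-X_{2i-1}\|$, with a fixed unit vector in case of a tie. Form $2L+2$ disjoint batches of size $N=\lfloor n/(4L+4)\rfloor$. Each of Steps 1, 2, 3, 4(a) and 4(b) reads a fresh batch whenever it accesses the data, and $\widehat K=N^{-1}\sum_iu_iu_i^\top$ refers to the current batch. If $N=0$ or a sampler returns $\bot$, output a fixed frame.

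\medskip\noindent\textbf{Step 1 (tuning).} Add Laplace noise of scale $6/(N\eps)$ to
\[
\lambda_1(\widehat K),\qquad\lambda_m(\widehat K)-\lambda_{m+1}(\widehat K),\qquad\lambda_{m+1}(\widehat K)-\lambda_d(\widehat K).
\]
Clip the results to $[1/n,1]$ and call them $\hat\phi,\hat\gamma,\hat s$. Set
\[
\xi=\eps+\frac{dm}{n\eps},\qquad\hat r=\frac1{\hat\gamma}\sqrt{\frac{\hat\phi\,(d\hat s+\xi)}{n\eps}}.
\]

\noindent\textbf{Step 2 (easy cases).} If $\hat\phi\ge1/(100L)$ or $\hat r\ge d/(\hat\gamma n\eps)$, output the $m$ leading eigenvectors of the matrix release of $\widehat K$, and stop.

\medskip\noindent\textbf{Step 3 (initial estimator).} For $j=1,\dots,m$, draw $v_j$ by the capped sampler on the unit sphere of $\{v_1,\dots,v_{j-1}\}^\perp$, with
\[
\ell_i(v)=\frac{(v^\top u_i)^2}{L^2\hat\phi},\qquad\tau=\frac{\eps}{24mL}.
\]
Set $V=V_0=[v_1,\dots,v_m]$ and $\eta=(\hat\gamma/(L\hat\phi))^{1/2}$.

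\medskip\noindent\textbf{Step 4 (refinement).} While $\eta\ge L^{11}\hat r$, complete $V$ to an orthogonal matrix $[V,V_\perp]$, write $a_i=V^\top u_i$ and $y_i=V_\perp^\top u_i$, and do the following.
\begin{enumerate}
\item[(a)] Let $\widetilde\Lambda$ be the matrix release of $N^{-1}\sum_ia_ia_i^\top$. Let $\widetilde G$ be the matrix release of $N^{-1}\sum_i\|y_i\|^2a_ia_i^\top$, divided by $d-m$. Clip their eigenvalues to $[1/n,1]$ and $[0,1]$, respectively.
\item[(b)] Put $c=\hat\gamma\eta^2n\eps/(dL^8)$ and $\tau=\eps/(24L^2)$. For $j=1,\dots,L$, put $c_j=cL^2/j^2$ and draw $B_j\in\Rb^{(d-m)\times m}$ by the capped sampler with
\begin{align*}
\ell_i(B)&=\frac1{16}\Big\{\Big(1+\frac{y_i^\top Ba_i}{c_j}\Big)^2+\frac{\|B^\top y_i\|^2}{c_j}\Big\},\\
\pi(dB)&\propto\exp\Big(-\frac{\tau N}{16c_j}\big\langle B,\;B\widetilde\Lambda+B\widetilde G/c_j\big\rangle\Big)dB.
\end{align*}
\item[(c)] Put $\widetilde B=\sum_j\chi_jB_j$, where $\chi_j=\prod_{1\le l\le L,\,l\ne j}l^2/(l^2-j^2)$. Replace $V$ by an orthonormal basis of $\col(V+V_\perp\widetilde B)$, and halve $\eta$.
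\end{enumerate}
When the loop ends, output $V$. We denote the output of the whole procedure by $\widetilde V_m(S)$.

\begin{prop}\label{prop:privacy}
The mechanism $\widetilde V_m$ is $\eps$-DP on $(\Rb^d)^n$. On every dataset its running time is polynomial in $n$, $d$, $\log(1/\beta)$ and $\log(1/\eps)$.
\end{prop}

\begin{remark}
A Newton step needs the linear score $y_i^\top Ba_i$, which takes both signs. Step 4(b) makes it nonnegative by completing a square. The unwanted quadratic term is cancelled in part by $\widetilde G$, and the cancellation is best when the trailing eigenvalues are equal. This is the origin of the last term in \eqref{eq:ours}. The remaining bias is removed in Step 4(c) by Richardson extrapolation, which is what yields a bound on the largest angle rather than a Frobenius bound.

Drawing directions one at a time goes back to \citet{kt} and \citet{amin}. Refinement in tangent coordinates is used, with $\delta>0$, by \citet{ds}. \citet{ar} study the privacy loss caused by the running time of a rejection sampler.
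\end{remark}

\section{Statistical efficiency and robustness}\label{sec:theory}

\subsection{Model}

Let $S=(X_1,\dots,X_n)$ consist of independent copies of $\mu+\Sigma^{1/2}Z$, where $Z$ has a spherically symmetric density and $\Sigma$ is positive definite with $\lambda_m>\lambda_{m+1}$. The location $\mu$, the matrix $\Sigma$ and the law of $Z$ are unknown. We assume no moments, and the density need not decrease with the radius. The target is the matrix $U_m$ of the $m$ leading eigenvectors of $\Sigma$.

The difference of two copies of $Z$ is spherically symmetric. Hence the $u_i$ are independent copies of $u=x/\|x\|$ with $x\sim N(0,\Sigma)$, and $K=\Eb uu^\top$ is the multivariate Kendall's tau matrix \citep{hl}.

\begin{prop}\label{prop:model}
Normalize $\tr(\Sigma)=1$. The matrix $K$ has the eigenvectors of $\Sigma$, with corresponding eigenvalues $\phi_j$ that satisfy
\[
\phi_1\le\lambda_1,\qquad\phi_j\ge\lambda_j/3,\qquad\phi_i-\phi_j\ge(\lambda_i-\lambda_j)/3\quad(i<j).
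\]
Suppose also that $\lambda_1\le1/(16L)$. Then $\Eb\|x\|^{-2k}\le2^k$ for integers $1\le k\le4L$, $\phi_j\le2\lambda_j$, and $\phi_i-\phi_j\le2(\lambda_i-\lambda_j)$ for $i<j$. Moreover, for every fixed matrix $H$,
\begin{equation}\label{eq:moment}
|u^\top Hu|_{2L}\lesssim L\big(|\tr(\Sigma H)|+\|\Sigma^{1/2}H\Sigma^{1/2}\|_F\big).
\end{equation}
\end{prop}

\subsection{Error bound for subspace recovery}

Define the relative spread of the trailing eigenvalues by $\spr(\Sigma)=(\lambda_{m+1}-\lambda_d)/\lambda_1$ if $\er(\Sigma)\ge L^2$, and put $\spr(\Sigma)=1$ otherwise. Our main result is the following.

\begin{thm}\label{thm:main}
If $n\eps\ge L^{20}\kappa^3dm$, then with probability at least $1-\beta$ over the data and the mechanism,
\[
\sin\Theta(\widetilde V_m(S),U_m)\lesssim L^{12}\kappa\left(\sqrt{\frac{\er(\Sigma)}n}+\frac{\sqrt{m\er(\Sigma)d}}{n\eps}
+\min\left\{\sqrt{\frac{\spr(\Sigma)\,d}{n\eps}},\frac{\er(\Sigma)\,d}{n\eps}\right\}\right).
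\]
\end{thm}

The first term is the sampling error in \eqref{eq:kj}. For every fixed $\Sigma$ the other two are of smaller order as $n\to\infty$. The initial estimator already works at the optimal sample size when $\kappa$ is bounded, and its bound needs no condition on $n$.

\begin{prop}\label{prop:init}
Let $V_0$ be obtained by running Steps 1 and 3 only. With probability at least $1-\beta$,
\[
\sin\Theta(V_0,U_m)\lesssim L^4\kappa\sqrt{\frac{dm}{n\eps}}.
\]
\end{prop}

The next lower bound holds even for Gaussian data with a known spectrum. In the spiked case its first assertion is the rate of \citet{cxz}. The second is a packing bound in the manner of \citet{ht}. We include a short proof so that our optimality claims can be checked directly.

\begin{prop}\label{prop:lower}
Fix $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ and put $\sigma_j=\sqrt{\lambda_1\lambda_j}/(\lambda_1-\lambda_j)$ for $j>m$. For an $\eps$-DP estimator $\widehat V$, let $\mathcal R^2$ be the supremum of $\Eb\sin^2\Theta(\widehat V,U_m)$ over the laws $N(0,O\Lambda O^\top)$ with $O$ orthogonal. Then
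\[
\mathcal R\gtrsim\min\Big\{1,\ \Big(\frac1n\sum_{j>m}\sigma_j^2\Big)^{1/2}+\frac{\sqrt m}{n\eps}\sum_{j>m}\sigma_j\Big\}.
\]
Furthermore, $\mathcal R\gtrsim1$ whenever $n\eps\le dm/10$.
\end{prop}

\subsection{Robustness against data corruption}

The preceding bounds do not depend on the tails of the distribution. Pure privacy also gives a guarantee against corrupted records.

\begin{cor}\label{cor:robust}
Let $S_\alpha$ be obtained from $S$ by replacing at most $\alpha n$ records, in a way that may depend on $S$. Run the procedure on $S_\alpha$ with $\eps_\alpha=\min\{\eps,1/(\alpha n)\}$ in place of $\eps$. It is $\eps$-DP, and Theorem \ref{thm:main} and Proposition \ref{prop:init} hold with $\eps$ replaced by $\eps_\alpha$ and failure probability $e\beta$.
\end{cor}

In a spiked model with $m$ and $\lambda_1/\lambda_d$ bounded and $\er(\Sigma)\ge L^2$, corruption adds $\kappa d\alpha$ to the error, up to logarithmic factors. This is the order obtained in Theorem 3.4 of \citet{kj}. In other cases their contamination term can be smaller, and their estimator does not need to know $\alpha$.

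\subsection{Two examples}\label{sec:examples}

In both examples we assume $n\eps\ge L^{20}\kappa^3dm$ and $\er(\Sigma)\ge L^2$, and that the trailing eigenvalues carry a constant share of the trace.

First, consider a spiked model: $\lambda_{m+1}=\lambda_d$ and $\lambda_1-\lambda_d\asymp\lambda_m-\lambda_d$. Then $\spr(\Sigma)=0$ and $\er(\Sigma)\asymp d\lambda_d/\lambda_1$. Theorem \ref{thm:main}, with $\beta=n^{-2}$, and Proposition \ref{prop:lower} show that the minimax risk under $\eps$-DP is
\begin{equation}\label{eq:spiked}
\frac{\sqrt{\lambda_1\lambda_d}}{\lambda_m-\lambda_d}\left(\sqrt{\frac dn}+\frac{d\sqrt m}{n\eps}\right)
\end{equation}
up to the factor $L^{12}$, and that $\widetilde V_m$ attains it for every elliptical family. Multiplying by $\sqrt m$ gives the Frobenius rate of \citet{ds}, now with $\delta=0$ and without moments.

Second, let the trailing eigenvalues be arbitrary subject to $d\lambda_{m+1}\lesssim\tr(\Sigma)$, as happens when $\lambda_{m+1}/\lambda_d$ is bounded. Then $\spr(\Sigma)d\lesssim\er(\Sigma)$, and the error is $\lesssim L^{12}\kappa\sqrt{\er(\Sigma)/(n\eps)}$ for every $m$. For fixed $\eps$ this is the non-private term of \eqref{eq:kj} alone, up to logarithmic factors. If $\kappa$ is also bounded, it is minimax optimal by Proposition \ref{prop:lower}.

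\begin{remark}
In their Remark 3.1, \citet{kj} take a fixed number of spikes with signal-to-noise ratio $d^a$, $0\le a<1$. They obtain the privacy term $d^{3/2-a}/(n\eps)$ and point out that it exceeds the sub-Gaussian benchmark by a factor $d^{(1-a)/2}$. In that setting \eqref{eq:spiked} gives $d^{1-a/2}/(n\eps)$. This closes the gap, up to logarithmic factors, over the whole range of sample sizes in which pure privacy is possible.
\end{remark}

\appendix
\section{Omitted proofs}\label{app}

We write ``w.h.p.'' when the failure probability is at most a fixed polynomial in $n,d,L$ times $e^{-L}$. Only polynomially many such events occur, so for large $C_0$ they all hold with probability at least $1-\beta$. In the proofs of the upper bounds we normalize $\tr(\Sigma)=1$ and put $\gamma=\phi_m-\phi_{m+1}$. Then $\er(\Sigma)=1/\lambda_1$, and Proposition \ref{prop:model} gives $1/d\le\phi_1\asymp\lambda_1$ and $1\le\lambda_1/\gamma\le3\kappa$. The following standard facts are used repeatedly.

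\begin{lem}\label{lem:tools}
\begin{enumerate}
\item[(i)] Let $z_1,\dots,z_N$ be independent copies of a vector $z$ of dimension at most $d^2$, with $\|\Eb zz^\top\|\le v$ and $\big|\|z\|^2\big|_L\le R$. Then w.h.p.
\[
\Big\|N^{-1}\sum_iz_iz_i^\top-\Eb zz^\top\Big\|\lesssim\sqrt{vRL/N}+RL/N.
\]
The same holds if any one term is deleted from the sum.
\item[(ii)] If $A_1,A_2$ are symmetric and $\lambda_{\min}(A_1)-\lambda_{\max}(A_2)\ge g>0$, then $\|B\|\le\|BA_1-A_2B\|/g$ for all $B$, and likewise in the Frobenius norm.
\item[(iii)] The strictly lower triangular part of an $m\times m$ matrix $A$ has norm at most $\lceil\log_2m\rceil\|A\|$.
\item[(iv)] If a centered Gaussian matrix has at most $k$ rows and $k$ columns, and its vectorization has covariance at most $\sigma^2I$, then its norm is $\lesssim\sigma\sqrt{k+L}$ with probability at least $1-e^{-L}$.
\end{enumerate}
\end{lem}

\begin{proof}
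For (i), discard the terms with $\|z_i\|^2>eR$. Each is discarded with probability at most $e^{-L}$, and the mean changes by at most $Re^{-L/2}\le R/N$. Now apply the matrix Bernstein inequality \citep{ver}. Deleting a retained term changes the average by at most $eR/N$. Part (ii) is the usual bound for the Sylvester equation \citep[Section VII.2]{bhatia}. For (iii), dyadic splitting writes the triangular part as a sum of $\lceil\log_2m\rceil$ matrices, each made of submatrices of $A$ on disjoint rows and columns. Part (iv) follows from a union bound over nets of the two unit spheres.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:sampler}}
\begin{proof}
\emph{Privacy.} Let $M^*$ be the infimum of $e^{\tau\sum_i(1-w_i)}M$. Since $\ell_i\ge0$, setting $w_i=0$ does not increase $M$. It raises the first factor by at most $e^\tau$, and it makes the product independent of record $i$. Hence the values of $M^*$ on neighboring datasets differ by a factor of at most $e^\tau$. The value $\widetilde M$ found by the algorithm lies in $[M^*,e^\tau M^*]$.

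The function $f$ changes pointwise by a factor of at most $e^\tau$. By \eqref{eq:env}, each trial succeeds with probability $p=\int f\,d\pi/\widetilde M$, so $p$ changes by a factor of at most $e^{3\tau}$. Given success, the output has density $f/\int f\,d\pi$, which changes by a factor of at most $e^{2\tau}$.

The overall success probability $(1-e^{-L})(1-(1-p)^J)$ is increasing and concave in $p$ and vanishes at $0$. It therefore changes by a factor of at most $e^{3\tau}$. The failure probability is $g(p)=e^{-L}+(1-e^{-L})(1-p)^J$. If $Jp\le4L$, then $p\le1/2$ and $|pg'(p)|/g(p)\le Jp/(1-p)\le8L$. If $Jp>4L$, then $|pg'(p)|/g(p)\le e^LJp\,e^{-Jp/2}\le1$. So $g(p)$ changes by a factor of at most $e^{24L\tau}$. This proves privacy.

\emph{Accuracy.} Let $Z=\int\exp(\tau\sum_i\ell_i)\,d\pi$. We claim that for $w=(1,\dots,1)$ there is an envelope with
\begin{equation}\label{eq:mass}
M\le3\sqrt d\,Z.
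\end{equation}
In the Gaussian case $M=Z$. In the spherical case, let $z\sim N(0,\Omega^{-1}/2)$, and choose $\rho$ by continuity so that $\Pb(\|z\|\le1)=1/2$. The largest standard deviation $\sigma$ of $z$ in any direction is then at most $3/2$. By Gaussian isoperimetry, $\Pb(\|z\|\le1+t)\ge\Phi(t/\sigma)$ for $t\ge0$. So the density of $\|z\|$ at $1$ is at least $1/(\sigma\sqrt{2\pi})\ge1/4$. In polar coordinates this density equals $2\det(\Omega)^{1/2}e^{-\rho}Z/\Gamma(k/2)$. Stirling's bound $\Gamma(k/2)\ge\sqrt{4\pi/k}\,(k/2e)^{k/2}$ now gives \eqref{eq:mass}.

Put $p_0=q(\max_i\ell_i>1)$. We may assume $p_0\le1/2$. The function $f$ is at most the uncapped function, with equality where no score exceeds $1$. Thus $(1-p_0)Z\le\int f\,d\pi\le Z$, and the capped law is within $p_0$ of $q$ in total variation. Also $p\ge e^{-\tau}/(6\sqrt d)\ge1/(8\sqrt d)$, so $g(p)\le2e^{-L}$.
\end{proof}

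\subsubsection*{Proof of Lemma \ref{lem:release}}
\begin{proof}
Condition on all rows of $G_1$ and $G_2$ except the two first rows. These span a subspace of $\Rb^{2k}$ of codimension two. Condition also on the projections of the two first rows onto that subspace. Every entry of $Y=G_1G_2^\top$ other than $Y_{11}$ is now fixed. The entry $Y_{11}$ is a constant plus the inner product of two independent $N(0,I_2)$ vectors. This inner product has characteristic function $1/(1+t^2)$, so it is standard Laplace.

Shifting $Y$ by $te_1e_1^\top$ therefore changes probabilities by a factor of at most $e^{|t|}$. By orthogonal invariance, the same holds for every rank-one shift of norm $|t|$. Replacing a record amounts to two such shifts with $|t|\le\eps/4$. The error bound follows from Lemma \ref{lem:tools}(iv).
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:privacy}}
\begin{proof}
We always have $\eta\le\sqrt n$ and $\hat r\ge1/n$. So the loop runs at most $L$ times, and there are enough batches. A record affects only one batch. Step 1 releases three statistics of sensitivity at most $2/N$, so it is $\eps$-DP. Steps 2 and 4(a) are $\eps$-DP by Lemma \ref{lem:release}. Steps 3 and 4(b) are $\eps$-DP by Proposition \ref{prop:sampler} and composition.

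In each sampler, the objective is the sum of a linear function, a negative log-determinant of an affine matrix function and, in the Gaussian case, a matrix-fractional term. By a Schur complement, this is a determinant maximization problem with linear matrix inequalities. The clipping in Steps 1 and 4(a) keeps all coefficients polynomially bounded in $n,d,L,1/\eps$, and small positive weights give a strictly feasible point with inverse-polynomial margin. Such problems are solved to accuracy $\tau$ in polynomial time \citep{vbw}. The other operations are linear algebra and at most $J$ trials per call.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:model}}
\begin{proof}
Work in the eigenbasis of $\Sigma$, where $K$ is diagonal by sign symmetry. Let $\Psi(t)=\Eb e^{-t\|x\|^2}=\prod_l(1+2t\lambda_l)^{-1/2}$. Writing $\|x\|^{-2}=\int_0^\infty e^{-t\|x\|^2}dt$ gives the representation of \citet{dtv}:
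\[
\phi_j=\lambda_j\int_0^\infty\frac{\Psi(t)\,dt}{1+2t\lambda_j},\qquad
\phi_i-\phi_j=(\lambda_i-\lambda_j)\int_0^\infty\frac{\Psi(t)\,dt}{(1+2t\lambda_i)(1+2t\lambda_j)}.
\]
Both integrands are at least $e^{-3t}$, which gives the lower bounds. The ratio $\phi_j/\lambda_j$ is smallest at $j=1$ and $\sum_j\phi_j=\sum_j\lambda_j$, so $\phi_1\le\lambda_1$.

By concavity of the logarithm, $\Psi(t)\le(1+2t\lambda_1)^{-1/(2\lambda_1)}$. If $\lambda_1\le1/(16L)$ and $k\le4L$, it follows that
\[
\Eb\|x\|^{-2k}=\frac1{\Gamma(k)}\int_0^\infty t^{k-1}\Psi(t)\,dt\le\prod_{l=1}^k(1-2l\lambda_1)^{-1}\le2^k.
\]
The case $k=1$ gives the upper bounds on $\phi_j$ and $\phi_i-\phi_j$. By H\"older's inequality and Gaussian hypercontractivity, $|u^\top Hu|_{2L}\le2|x^\top Hx|_{4L}\le8L|x^\top Hx|_2$, which implies \eqref{eq:moment}.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:init}}
\begin{proof}
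We may assume $n\eps\ge L^8\kappa^2dm$, since otherwise the bound is trivial. Then $N\asymp n/L$. Lemma \ref{lem:tools}(i) shows that w.h.p., in every batch,
\begin{equation}\label{eq:Khat}
\|\widehat K-K\|\lesssim L\sqrt{\lambda_1/n}\le L\lambda_1\sqrt{d/n}\lesssim\gamma/L.
\end{equation}
The Laplace noise is w.h.p.\ $\lesssim L^2/(n\eps)\lesssim\gamma/L$, because $\gamma\ge1/(3\kappa d)$. Hence
\begin{equation}\label{eq:tuning}
\phi_1/2\le\hat\phi\le2\phi_1,\qquad\gamma/2\le\hat\gamma\le2\gamma.
\end{equation}
We condition on Step 1 and put $b=L^2\hat\phi\ge L^2\lambda_1/6$.

\emph{The cap is rarely reached.} If $\lambda_1>1/(16L)$, then $b\ge1$ and no score exceeds $1$. Otherwise write $u_i=x_i/\|x_i\|$ with $x_i\sim N(0,\Sigma)$. By Proposition \ref{prop:model}, $\Pb(\|x_i\|^2<1/4)\le e^{-L}$. In the $j$th call, let $q$ be the uncapped law, and let $q_{-i}$ be the same law with score $i$ omitted. Since $\ell_i\ge0$,
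\[
q(\ell_i>1)\le\int e^{\tau\ell_i}\mathbf 1\{\ell_i>1\}\,dq_{-i}.
\]
Multiply by $\mathbf 1\{\|x_i\|^2\ge1/4\}$ and take expectations. The history $(v_1,\dots,v_{j-1})$ is $\eps$-DP. At the cost of a factor $e^\eps$, we may therefore generate it with $u_i$ replaced by a fixed vector. A draw $v$ from $q_{-i}$ is then independent of $x_i$, and $\ell_i(v)\le4(v^\top x_i)^2/b\le24z^2/L^2$ for a standard normal variable $z$. The expectation is thus $\lesssim e^{-L}$. Sum over $i$ and $j$ and apply Proposition \ref{prop:sampler}. The vectors $v_j$ can be coupled to agree w.h.p.\ with successive exact draws from the uncapped laws, and we now analyze these exact draws.

\emph{The residuals are small.} Fix the batch. Let $\widehat K_j$ be the compression of $\widehat K$ to $\{v_1,\dots,v_{j-1}\}^\perp$, let $\mu_j$ be its largest eigenvalue, and let $D_j=\mu_jI-\widehat K_j$ on that subspace. Put $t=\tau N/b$. Given the past, $v_j$ has density proportional to $\exp(tv^\top\widehat K_jv)$.

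Take the matrix $\Omega\succeq tD_j$ used in \eqref{eq:mass}. For a fixed unit vector $h\in\Rb^d$, the matrix $Q=tD_jhh^\top D_j/(2\|\widehat K\|)$ has rank at most one and satisfies $0\preceq Q\preceq\Omega/2$. Apply the envelope \eqref{eq:acg} to $t\widehat K_j+Q$ with the same $\rho$. This gives
\[
\Eb\big[e^{v_j^\top Qv_j}\mid v_1,\dots,v_{j-1}\big]\le3\sqrt d\,\Big(\frac{\det\Omega}{\det(\Omega-Q)}\Big)^{1/2}\le5\sqrt d.
\]
So $R=[D_1v_1,\dots,D_mv_m]$ satisfies $\Eb\exp\{t\|R^\top h\|^2/(2\|\widehat K\|)\}\le(5\sqrt d)^m$. A union bound over a $1/2$-net of size $5^d$ yields, w.h.p.,
\[
\|R\|^2\lesssim\frac{\|\widehat K\|\,dL}{t}\lesssim L^5\lambda_1^2\frac{dm}{n\eps}\lesssim L^{-3}\gamma^2.
\]

\emph{From residuals to the angle.} For $l\ge j$, the $(l,j)$ entries of $V_0^\top\widehat KV_0-\diag(\mu_j)$ and $-V_0^\top R$ agree. By interlacing, $\mu_j\ge\lambda_m(\widehat K)$. Lemma \ref{lem:tools}(iii) and \eqref{eq:Khat} therefore give $\lambda_{\min}(V_0^\top KV_0)\ge\phi_m-\gamma/2$. Moreover, $(I-V_0V_0^\top)\widehat KV_0=-(I-V_0V_0^\top)R$, so
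\[
\|KV_0-V_0(V_0^\top KV_0)\|\le\|R\|+\|\widehat K-K\|.
\]
Multiply the matrix on the left by the transpose of the trailing eigenvectors of $K$ and use Lemma \ref{lem:tools}(ii). We get $\sin\Theta(V_0,U_m)\le2(\|R\|+\|\widehat K-K\|)/\gamma$, which proves the claim.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}

Put $s=\lambda_{m+1}-\lambda_d$ and
\begin{equation}\label{eq:r}
r=\frac1\gamma\sqrt{\frac{\lambda_1(ds+\xi)}{n\eps}}
\lesssim\kappa\left(\sqrt{\frac{\er(\Sigma)}n}+\frac{\sqrt{m\er(\Sigma)d}}{n\eps}+\sqrt{\frac{s}{\lambda_1}\cdot\frac d{n\eps}}\right).
\end{equation}
Under the hypothesis of the theorem, $\sqrt{dm/n}\le\xi\le2$. We first analyze one round of refinement.

\begin{lem}\label{lem:round}
Assume $n\eps\ge L^{20}\kappa^3dm$, $\lambda_1\le1/(16L)$ and \eqref{eq:tuning}. Suppose that a round of Step 4 starts with
\[
\tan\Theta(V,U_m)\le\eta,\qquad L^{10}r\lesssim\eta\lesssim\sqrt{\gamma/(L\lambda_1)}.
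\]
Conditionally on the past, w.h.p.\ the new frame $V'$ satisfies $\tan\Theta(V',U_m)\le\eta/2$.
\end{lem}

\begin{proof}
\emph{Part 1: scales.} Define
\[
\nu=s+1/d+\lambda_1m\eta^2,\qquad W=\lambda_1(s+\xi/d+\lambda_1m\eta^2),\qquad c_0=\gamma\eta^2n\eps/d\asymp L^8c.
\]
Then $W=\{(r/\eta)^2+(\lambda_1/\gamma)^2dm/(n\eps)\}\gamma c_0\lesssim L^{-20}\gamma c_0$. Also $\lambda_1\nu\xi\le2W$ and $m\eta^2\le\xi c_0/\gamma$. Consequently
\begin{equation}\label{eq:scales}
W\lesssim L^{-12}\gamma c,\quad\ \lambda_1\nu m\eta^2\lesssim L^{-4}c^2,\quad\ \lambda_1m\eta^2\lesssim L^{-12}c,\quad\ \lambda_1\nu d/n\lesssim L^{-20}\gamma^2\eta^2.
\end{equation}
Subscripts $1$ and $2$ denote blocks in the basis $[V,V_\perp]$, and $a=V^\top u$, $y=V_\perp^\top u$. Since $\lambda_d\le1/d$, we have $\|\Sigma_{22}\|\le\lambda_{m+1}+\lambda_1\eta^2\le\nu$. Also $\|\Sigma_{21}\|\le2\lambda_1\eta$. So \eqref{eq:moment} gives, for fixed $B$,
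\begin{equation}\label{eq:forms}
\begin{gathered}
|y^\top Ba|_{2L}\lesssim L\sqrt{\lambda_1\nu}\,\|B\|_F,\qquad\big|\|B^\top y\|^2\big|_{2L}\lesssim L\lambda_1\|B\|_F^2,\\
\big|\|a\|^2\big|_{2L}\lesssim Lm\lambda_1,\qquad\big|\|y\|^2\big|_{2L}\lesssim Ld\min\{\nu,\lambda_1\}.
\end{gathered}
\end{equation}

\emph{Part 2: the quadratic term is nearly cancelled.} Let $\Cc$ be the self-adjoint map with $\langle B,\Cc B\rangle=\Eb(y^\top Ba)^2$. Let $\widehat\Cc$ be its empirical version in the batch of Step 4(b). We identify a symmetric $m\times m$ matrix $G$ with the map $B\mapsto BG$. We claim that w.h.p.
\begin{equation}\label{eq:cancel}
\|\widehat\Cc-\widetilde G\|\lesssim L^3W.
\end{equation}

By the CS decomposition, $\col(U_m)$ and its complement have orthonormal bases in which the coordinates $(a_0,y_0)$ of $u$ satisfy
\[
a=C_1a_0+T^\top y_0,\qquad y=-Ta_0+C_2y_0,
\]
where $\|T\|\le\eta$ and the $C_l$ are symmetric with $\|C_l\|\le1$ and $\|C_l-I\|\le\eta^2$. Hence
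\[
y^\top Ba=y_0^\top B'a_0+\big(y_0^\top C_2BT^\top y_0-a_0^\top T^\top BC_1a_0\big),\qquad B'=C_2BC_1-TB^\top T.
\]
The two summands are orthogonal, by the symmetry $y_0\mapsto-y_0$. The second is a quadratic form whose matrix has nuclear norm at most $2\sqrt m\,\eta\|B\|_F$. By \eqref{eq:moment}, its second moment is $\lesssim L^2\lambda_1^2m\eta^2\|B\|_F^2$. Also $\|B'-B\|_F\le3\eta^2\|B\|_F$.

In the eigenbasis of $\Sigma$, the form $B\mapsto\Eb(y_0^\top Ba_0)^2$ is diagonal by sign symmetry. Its coefficient for the pair $i\le m<j$ is
\[
\Eb\frac{x_{(i)}^2x_{(j)}^2}{\|x\|^4}=\int_0^\infty t\,\frac{\lambda_i}{1+2t\lambda_i}\,\frac{\lambda_j}{1+2t\lambda_j}\,\Psi(t)\,dt,
\]
where $x_{(i)}$ is the $i$th coordinate of $x$. We have $\int t\Psi(t)\,dt=\Eb\|x\|^{-4}\le4$. So these coefficients are at most $4\lambda_1^2$, and they vary by at most $4\lambda_1s$ as $j$ varies. Altogether, $\|\Cc-G_0\|\lesssim L^2W$ for some symmetric $m\times m$ matrix $G_0$.

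Average the quadratic forms over the rotations $B\mapsto OB$. This operation is a contraction, fixes $G_0$, and sends $\Cc$ to $G=\Eb[\|y\|^2aa^\top]/(d-m)$. Thus $\|\Cc-G\|\lesssim L^2W$.

Apply Lemma \ref{lem:tools}(i) to the vectorization of $ya^\top$. By \eqref{eq:forms}, we may take $v\asymp L^2\lambda_1\nu$ and $R\asymp dmv$. This gives
\[
\|\widehat\Cc-\Cc\|\lesssim L^3\lambda_1\nu\sqrt{dm/n}\lesssim L^3W.
\]
By the same averaging, this also bounds the sampling error of the empirical version of $G$ in Step 4(a). The release adds $\lesssim L^2m/(dn\eps)\le L^2\xi/d^2\le L^2W$, and clipping eigenvalues at most doubles the error. This proves \eqref{eq:cancel}.

\emph{Part 3: the Newton step.} Write $\col(U_m)=\col(V+V_\perp B_*)$, so that $\|B_*\|\le\eta$. This subspace is invariant under $K$, which means that
\[
B_*K_{11}-K_{22}B_*=K_{21}-B_*K_{12}B_*.
\]
We have $\lambda_{\min}(K_{11})\ge\phi_m-\phi_1\eta^2$, $\|K_{22}\|\le\phi_{m+1}+\phi_1\eta^2$ and $\|K_{12}\|\le2\phi_1\eta$. By \eqref{eq:Khat} and Lemma \ref{lem:release}, $\|\widetilde\Lambda-K_{11}\|\lesssim\gamma/L$ w.h.p. Since $\phi_1\eta^2\lesssim\gamma/L$, the self-adjoint map $\Lc B=B\widetilde\Lambda-\widehat K_{22}B$ satisfies $\Lc\succeq\gamma/2$, and Lemma \ref{lem:tools}(ii) applies with $g=\gamma/2$.

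Lemma \ref{lem:tools}(i), applied to $K^{-1/2}u$ with $v=1$ and $R\asymp Ld$, gives
\begin{equation}\label{eq:rel}
\|K^{-1/2}\widehat KK^{-1/2}-I\|\lesssim L^{3/2}\sqrt{d/n}.
\end{equation}
As $\|K_{22}\|\le2\nu$, it follows from \eqref{eq:scales} that $\|\widehat K_{21}-K_{21}\|\lesssim L^{3/2}\sqrt{\lambda_1\nu d/n}\lesssim\gamma\eta/L$. The matrix $\widehat B=\Lc^{-1}\widehat K_{21}$ satisfies
\[
\Lc(\widehat B-B_*)=(\widehat K_{21}-K_{21})+B_*K_{12}B_*-B_*(\widetilde\Lambda-K_{11})+(\widehat K_{22}-K_{22})B_*.
\]
Every term on the right has norm $\lesssim\gamma\eta/L$. Hence
\begin{equation}\label{eq:newton}
\|\widehat B-B_*\|\lesssim\eta/L,\qquad\|\widehat B\|_F\le2\sqrt m\,\eta.
\end{equation}

\emph{Part 4: the samplers return Gaussian draws.} Put $\Ec=(\widehat\Cc-\widetilde G)/c$ and $t_j=j^2/L^2$. By \eqref{eq:scales} and \eqref{eq:cancel}, $\|\Ec\|\le\gamma/8$. Up to an additive constant, the uncapped law $q_j$ of the $j$th call has log-density
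\[
\frac{\tau N}{16c_j}\big\{2\langle\widehat K_{21},B\rangle-\langle B,(\Lc-t_j\Ec)B\rangle\big\}.
\]
It is therefore Gaussian, with mean and covariance
\begin{equation}\label{eq:gauss}
\bar B_j=(I-t_j\Lc^{-1}\Ec)^{-1}\widehat B,\qquad
\frac{8c_j}{\tau N}(\Lc-t_j\Ec)^{-1}\preceq\frac{C\eta^2}{L^3d}\,I,
\end{equation}
where $C$ is absolute. In particular, $\|\bar B_j\|_F\le3\sqrt m\,\eta$.

Fix $i$ and $j$, and let $q_{j,-i}$ be the law with score $i$ omitted. By the last assertion of Lemma \ref{lem:tools}(i), w.h.p.\ its mean $\bar B$ and its covariance obey the same bounds. Moreover $\bar B$ is independent of $u_i$, because $\widetilde\Lambda$ and $\widetilde G$ come from another batch. Markov's inequality, \eqref{eq:forms} and \eqref{eq:scales} give, w.h.p.,
\[
|y_i^\top\bar Ba_i|\lesssim c/L,\qquad\|\bar B^\top y_i\|^2\lesssim c/L.
\]
Write $\ell_i(B)=\|\zeta(B)\|^2$, where $\zeta(B)=\frac14(1+y_i^\top Ba_i/c_j,\ B^\top y_i/\sqrt{c_j})$ is affine in $B$. Under $q_{j,-i}$, the vector $\zeta$ is Gaussian. Since $c_j\ge c$, its mean $\bar\zeta$ has norm at most $1/3$, and its covariance $\Gamma$ satisfies, w.h.p.,
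\[
\tr\Gamma\lesssim\frac{\eta^2}{L^3d}\Big(\frac{\|y_i\|^2\|a_i\|^2}{c^2}+\frac{m\|y_i\|^2}c\Big)\lesssim L^{-5}.
\]
The law $q_j$ is obtained by tilting $q_{j,-i}$ by $e^{\tau\|\zeta\|^2}$. Under $q_j$, then, $\zeta$ is Gaussian with mean $(I-2\tau\Gamma)^{-1}\bar\zeta$, of norm at most $1/2$, and covariance $(I-2\tau\Gamma)^{-1}\Gamma\preceq2\Gamma$. So $q_j(\ell_i>1)\le e^{-L}$. By Proposition \ref{prop:sampler}, given the data, $B_1,\dots,B_L$ can be coupled to agree w.h.p.\ with independent draws from $q_1,\dots,q_L$.

\emph{Part 5: extrapolation.} The $\chi_j$ are the Lagrange weights at $0$ for the nodes $t_1,\dots,t_L$. So $\sum_j\chi_j=1$ and $\sum_j\chi_jt_j^k=0$ for $1\le k<L$. Also
\[
|\chi_j|=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2.
\]
Expand \eqref{eq:gauss} in a Neumann series and use $\|\Lc^{-1}\Ec\|\le1/4$:
\[
\Big\|\sum_j\chi_j\bar B_j-\widehat B\Big\|_F\le2L\sum_{k\ge L}4^{-k}\|\widehat B\|_F\lesssim\eta/L.
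\]
The Gaussian matrix $\sum_j\chi_j(B_j-\bar B_j)$ has covariance at most $4C\eta^2/(L^2d)$ times the identity. By Lemma \ref{lem:tools}(iv), its norm is w.h.p.\ $\lesssim\eta/\sqrt L$. Together with \eqref{eq:newton}, this gives $\|\widetilde B-B_*\|\le\eta/4$.

Finally, a unit vector in $\col(V')$ has the form $(V+V_\perp\widetilde B)z$ with $\|z\|\le1$. It lies within $\eta/4$ of $(V+V_\perp B_*)z\in\col(U_m)$. So $\sin\Theta(V',U_m)\le\eta/4$, and the tangent is at most $\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bounds \eqref{eq:Khat} and \eqref{eq:tuning} hold w.h.p. Put $r'=d/(\gamma n\eps)\lesssim\kappa\er(\Sigma)d/(n\eps)$. If the procedure stops in Step 2, then Lemma \ref{lem:release} and the Davis--Kahan inequality bound its error by a constant times
\begin{equation}\label{eq:easy}
L\kappa\sqrt{\er(\Sigma)/n}+L^2r'.
\end{equation}

Suppose first that $\hat\phi\ge1/(100L)$. Then $\er(\Sigma)\le200L<L^2$, so $\spr(\Sigma)=1$. Since $n\eps\ge L^4d$, the minimum in the theorem is its second entry, and \eqref{eq:easy} suffices.

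Now suppose that $\hat\phi<1/(100L)$. Then $\lambda_1\le6\hat\phi\le1/(16L)$, so \eqref{eq:rel} holds w.h.p.\ in the batch of Step 1. Since $\phi_{m+1}\le2(s+1/d)$,
\[
|\hat s-(\phi_{m+1}-\phi_d)|\lesssim L^{3/2}(s+1/d)\sqrt{d/n}+L^2/(n\eps)\lesssim s/L+L^2\xi/d.
\]
By Proposition \ref{prop:model}, $\phi_{m+1}-\phi_d\asymp s$. Hence $r/L\lesssim\hat r\lesssim Lr$.

If the procedure stops in Step 2, then $r'\lesssim\hat r\lesssim Lr$, and the last term of \eqref{eq:easy} is $\lesssim L^3\min\{r,r'\}$. Otherwise $\hat r\lesssim r'$. By the proof of Proposition \ref{prop:init}, w.h.p.\ $\sin\Theta(V_0,U_m)\lesssim L^{-6}\kappa^{-1/2}$. So $\tan\Theta(V_0,U_m)$ is at most the initial value of $\eta$, which is $\gtrsim(L\kappa)^{-1/2}$. In every round $\eta\ge L^{11}\hat r\gtrsim L^{10}r$, and Lemma \ref{lem:round} preserves the inequality $\tan\Theta(V,U_m)\le\eta$. At termination the error is at most $L^{11}\hat r\lesssim L^{12}\min\{r,r'\}$. In both cases the theorem follows from \eqref{eq:r}.
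\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:lower}}
\begin{proof}
We combine orthogonal invariance, as in \citet{wahl}, with the score attack of \citet{cwz}. Give $O$ the Haar law, and let $\mathcal R_0^2\le\mathcal R^2$ be the average squared risk. For the first assertion we may assume $\mathcal R_0\le1/2$. Put $Q=O^\top\widehat V\widehat V^\top O$ and $z_l=\Lambda^{-1/2}O^\top X_l$. For $i\le m<j$, put $\sigma_{ij}=\sqrt{\lambda_i\lambda_j}/(\lambda_i-\lambda_j)\ge\sigma_j$.

Rotate columns $i$ and $j$ of $O$ through an angle $t$. By invariance, $\Eb Q_{ij}$ does not depend on $t$. At $t=0$, the derivative of $Q_{ij}$ for fixed $\widehat V$ is $Q_{jj}-Q_{ii}$, and the score is $\sum_lz_{li}z_{lj}/\sigma_{ij}$. Therefore
\begin{equation}\label{eq:score}
\sum_{l=1}^n\Eb[Q_{ij}z_{li}z_{lj}]=\sigma_{ij}\Eb(Q_{ii}-Q_{jj})\ge\sigma_{ij}(1-2\mathcal R_0^2)\ge\sigma_j/2.
\end{equation}
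The off-diagonal block of $Q$ has norm at most $\sin\Theta(\widehat V,U_m)$. By Cauchy--Schwarz, $\sigma_j^2\le4n\Eb Q_{1j}^2$, and summing over $j$ gives $\sum_j\sigma_j^2\le4n\mathcal R_0^2$.

Next let $A_l=\sum_{i\le m<j}Q_{ij}z_{li}z_{lj}$. Define $A_l'$ in the same way, but with $Q$ computed after replacing $X_l$ by a copy that is independent given $O$. The products $z_{li}z_{lj}$ are centered and orthonormal, so $\Eb A_l'=0$ and $\Eb(A_l')^2\le m\mathcal R_0^2$. Privacy gives $\Eb A_l\le(e^\eps-1)\Eb|A_l'|\le2\eps\sqrt m\,\mathcal R_0$. Summing \eqref{eq:score} yields $m\sum_j\sigma_j\le4n\eps\sqrt m\,\mathcal R_0$. This proves the first assertion.

For the second, write a Haar subspace as the graph of $B\in\Rb^{(d-m)\times m}$ over a fixed subspace. The density of $B$ is proportional to $\det(I+B^\top B)^{-d/2}$. Comparing the operator-norm balls of radii $1/4$ and $1/2$ gives
\[
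\Pb(\|B\|\le1/4)\le2^{-m(d-m)}(5/4)^{md/2}\le e^{-md/5}.
\]
On any dataset, the output law is at most $e^{n\eps}$ times the output law on one fixed dataset. So if $n\eps\le dm/10$, then $\Pb(\tan\Theta(\widehat V,U_m)\le1/4)\le e^{-md/10}\le e^{-1/5}$, and $\mathcal R_0\gtrsim1$.
\end{proof}

\subsubsection*{Proof of Corollary \ref{cor:robust}}
\begin{proof}
Let $E$ be the set of frames that violate the asserted error bound. For every $S$ and every admissible $S_\alpha$, privacy gives
\[
\Pb(\Mc(S_\alpha)\in E)\le e^{\alpha n\eps_\alpha}\,\Pb(\Mc(S)\in E)\le e\,\Pb(\Mc(S)\in E),
\]
where $\Mc$ is either of the two estimators. Take the expectation over $S$.
\end{proof}

\end{document}
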